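# When Is Over-Propagation Inevitable? A Sharp Spectral Threshold for Collective Classification with Pseudolikelihood

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiang and Neville observed that when few test labels are available, collective inference with a maximum pseudolikelihood estimate (MPLE) can perform worse than a model that ignores the network. We ask whether this depends on the particular labels, or whether the network forces it. We study the binary homophily model on nearly regular, high-linkage networks with latent group structure, and let λ bound the second eigenvalue of the normalized adjacency matrix. We prove that if the labeled proportion is below (1−λ)/(1+λ), then MPLE has larger log loss than a fair coin for *every* balanced labeling with positive autocorrelation. The threshold is sharp, and no generative model for the labels is assumed. We also show that the coupling chosen by MPLE always exceeds the maximum likelihood coupling by a factor of at least 1/λ. When the autocorrelation is weak, maximum likelihood beats the coin at labeled proportions where MPLE must lose to it.

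## 1. INTRODUCTION

Pseudolikelihood [4] trains a relational model to predict each label from the true labels of its neighbors. In collective classification, many of those neighbors are unlabeled at test time. Xiang and Neville [15] found experimentally that this mismatch reorders the learning methods. MPLE is best when labels are abundant. When they are scarce it can fall behind maximum likelihood estimation (MLE), and even behind independent learning. They attributed this to over-propagation, and bounded the propagation error by a Dobrushin-type coefficient.

An upper bound cannot show that the failure occurs, and a large propagation coefficient is compatible with nearly perfect prediction. One might therefore expect the outcome to depend on how strongly the labels are correlated and how they are arranged in the network. This suggests a question: *is there a labeled proportion, determined by the network alone, below which MPLE loses to independent learning whatever the labels are?*

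For balanced, autocorrelated labels on high-linkage latent group networks, we show that there is, and we find the best threshold in terms of the second eigenvalue. Weak autocorrelation gives no protection. Averaging over neighbors shrinks a balanced label pattern by a factor of λ or less, so MPLE compensates with a coupling of at least 1/λ. The constant pattern is not shrunk at all, and the fitted model amplifies it until one class takes over.

The proof has two parts. We first show that randomly placed labels make the exact inference marginals follow a single mean field solution. We then prove an inequality which shows that, under the pseudolikelihood score equations, every optimal mean field solution predicts worse than a coin.

## 2. BACKGROUND

### 2.1 Collective Classification on Latent Group Networks

For $f,f'\in\mathbb R^n$ write $\bar f=\frac1n\sum_i f_i$, $\langle f,f'\rangle=\frac1n\sum_i f_if_i'$ and $\|f\|^2=\langle f,f\rangle$. Functions act on vectors entrywise, and limits are taken as $n\to\infty$.

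A network is a symmetric nonnegative matrix $W$ with zero diagonal, such as an adjacency matrix divided by the average degree. We use the relational Markov network from the experiments of [15], with two classes and no attributes:

$$P_{\beta,h}(\sigma)\propto e^{n\mathcal E(\sigma)},\qquad \mathcal E(\sigma)=\tfrac\beta2\langle\sigma,W\sigma\rangle+h\bar\sigma,\qquad \sigma\in\{\pm1\}^n.\tag{1}$$

Let $y\in\{\pm1\}^n$ be the true labels, and let $m=Wy$ be their neighborhood averages. Fix $\lambda\in(0,1)$. We consider deterministic sequences $(W,y)$ with the following properties.

- **(A1) High linkage.** The row sums of $W$ are bounded by a constant $C$, and $\operatorname{tr}W^2=o(n)$.
- **(A2) Latent group spectrum.** $W$ is within $o(1)$ in operator norm of a symmetric matrix that fixes $\mathbf 1$ and whose other eigenvalues lie in $[0,\lambda]$.
- **(A3) Balanced, autocorrelated labels.** $\bar y\to0$ and $\langle y,m\rangle\to\rho>0$.

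These imply $\rho\le\lambda$. For a $d$-regular graph, (A1) says that $d\to\infty$, however slowly.

Condition (A2) holds with high probability for block models with a positive semidefinite affinity matrix, second normalized eigenvalue at most λ, and a common expected degree $d\gg\log n$. Co-membership networks, such as co-citation graphs, give another example. If each instance belongs to $\ell$ groups of size $N\to\infty$, with incidence matrix $J$, then $W=(JJ^\top-\ell\,\mathrm{Id})/(\ell(N-1))$ is asymptotically positive semidefinite. The labels need not be constant on groups.

Each instance enters the labeled set $L$ independently with fixed probability $p\in(0,1)$, and $U$ is the unlabeled set. Collective inference returns the exact conditional marginals, which are the long-run output of Gibbs sampling. We evaluate them by the log loss, which is also the loss that MPLE minimizes during training:

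$$\mathrm{Loss}=-\frac1{|U|}\sum_{i\in U}\log P_{\beta,h}(\sigma_i=y_i\mid\sigma_L=y_L).$$

Independent learning ($\beta=0$) is asymptotically a fair coin, with loss $\log2$.

### 2.2 Parameter Estimation

The MLE maximizes $P_{\beta,h}(y)$. The MPLE is the logistic regression of $y_i$ on $m_i$. We call a deterministic sequence $(\beta,h)$ an MPLE if it solves the score equations asymptotically:

$$\bar t-\bar y\to0,\qquad\langle t-y,m\rangle\to0,\qquad\text{where }t=\tanh(\beta m+h).\tag{2}$$

This covers the estimate computed from the complete labels of the test network itself, and it allows $\beta\to\infty$. It also covers a bounded estimate from a separate training network with the same limiting empirical law of $(y_i,m_i)$.

By (2), the covariance of $t$ and $m$ tends to $\rho>0$, so eventually $\beta>0$. Since $\bar t\to0$, eventually $|h|\le C\beta+1$.

We will use the functions

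$$b(u)=\frac{\operatorname{artanh}\sqrt u}{\sqrt u}=\sum_{j\ge0}\frac{u^j}{2j+1},\qquad I(s)=\int_0^s\operatorname{artanh}x\,dx=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)},$$

with $b(1)=\infty$. A $\pm1$ variable with mean $s$ has entropy $\log2-I(s)$.

## 3. A COMPARISON OF MPLE, MLE AND INDEPENDENT LEARNING

### 3.1 When is MPLE worse than ignoring the network?

**THEOREM 1.** *Let $p^*=(1-\lambda)/(1+\lambda)$.*

*(a) Suppose $0<p<p^*$. For every sequence satisfying (A1)–(A3) and every MPLE, there is $\varepsilon>0$ such that $\mathrm{Loss}\ge\log2+\varepsilon$ with probability tending to one.*

*(b) Suppose $p^*<p<1$. For every $\varepsilon>0$, there is a sequence satisfying (A1)–(A3) whose MPLE has $\mathrm{Loss}\le\varepsilon$ with probability tending to one.*

For example, if $\lambda=1/2$, MPLE cannot be useful until a third of the test network is labeled. If $\lambda=1/5$, it needs two thirds. The threshold does not involve ρ.

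### 3.2 Why do the performance curves cross?

The failure is specific to the estimator, since other parameters in the same family can do better than the coin.

**THEOREM 2.** *Assume (A1)–(A3).*

*(a) The MLE converges to $(b(\rho),0)$, whereas every MPLE has $\liminf\beta\ge b(\rho/\lambda)/\lambda$.*

*(b) If $(\beta,h)\to(\beta_0,0)$ with $0<\beta_0<2/(2-p)$, then for some $\varepsilon>0$ we have $\mathrm{Loss}\le\log2-\varepsilon$ with probability tending to one. This applies to the MLE whenever $p\ge2\rho$.*

*(c) For every $p$ sufficiently close to $1$, a given bounded MPLE has smaller loss than the MLE with probability tending to one.*

Thus for $2\rho\le p<p^*$, MLE beats independent learning, which beats MPLE. Near $p=1$, a bounded MPLE overtakes MLE. This is the reversal reported in [15].

## 4. MEAN FIELD ANALYSIS OF COLLECTIVE INFERENCE

An approximation of the partition function is not enough for our purpose. The conditional distribution might mix an almost all-positive state with an almost all-negative one, and its marginals could then be harmless. We first show that random labels exclude such mixtures.

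**LEMMA 1.** *Let $\beta\ge0$, and let $X=\sum_jw_j\sigma_j$ with all $w_j\ge0$. Then*

$$\mathbb E_L\operatorname{Var}(X\mid\sigma_L=y_L)\le\frac2{\sqrt p}\Big(\sum_jw_j\Big)\Big(\sum_jw_j^2\Big)^{1/2}.$$

PROOF. A subscript $L$ on $P$ or $\operatorname{Cov}$ denotes conditioning on $\sigma_L=y_L$. Let $f(L)$ be the conditional mean of $X$. By the FKG inequality [9], increasing functions have nonnegative covariance in a ferromagnetic Ising model with arbitrary fields. So for $j\notin L$,

$$0\le\operatorname{Cov}_L(X,\sigma_j)=2y_jP_L(\sigma_j=y_j)\,[f(L\cup j)-f(L)]\le2y_j[f(L\cup j)-f(L)].$$

For $j\in L$ the covariance is zero. The variables $\xi_j=(1_{j\in L}-p)/\sqrt{p(1-p)}$ are orthonormal, and

$$\mathbb E[f\xi_j]=\sqrt{p(1-p)}\;\mathbb E[f(L\cup j)-f(L\setminus j)].$$

Hence $\mathbb E\operatorname{Cov}_L(X,\sigma_j)\le2p^{-1/2}|\mathbb E f\xi_j|$. Multiply by $w_j$ and sum. The claim follows from the Cauchy–Schwarz and Bessel inequalities, since $|f|\le\sum_jw_j$. □

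Put $\nu_i=\operatorname{Var}((W\sigma)_i\mid\sigma_L=y_L)$ and $\zeta=1_U-(1-p)$.

**LEMMA 2.** *For any deterministic parameters with $\beta\ge0$, both $\bar\nu$ and $\sup|\langle\zeta,\psi(y,Wf,Wf')\rangle|$ tend to zero in probability. The supremum is over $f,f'\in[-1,1]^n$ and 1-Lipschitz functions $\psi:\{\pm1\}\times[-C,C]^2\to[-1,1]$.*

PROOF. Lemma 1 gives $\mathbb E\bar\nu\le2Cp^{-1/2}(\operatorname{tr}W^2/n)^{1/2}\to0$.

For each $\varepsilon>0$, only $o(n)$ eigenvalues of $W$ exceed ε in modulus. Therefore $\{Wf:f\in[-1,1]^n\}$ contains a $4\varepsilon$-net, in the norm $\|\cdot\|$, of size $e^{o(n)}$. The functions ψ have a finite ε-net in the uniform norm. Apply Hoeffding's inequality and a union bound over these nets. □

Call a sequence of labeled sets *typical* if both quantities in Lemma 2 tend to zero. There are events of probability tending to one on which both are bounded by a deterministic null sequence. By choosing the worst set in each event, we see that it suffices to prove our loss bounds along typical sequences. We fix such a sequence from now on.

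If $g=\psi(y,Wf)$, with ψ in a bounded equicontinuous family, then

$$\overline{\zeta g}\to0,\qquad\|W(\zeta g)\|\to0.\tag{3}$$

The second limit holds because $\|W(\zeta g)\|^2=\langle\zeta,g\,Wf'\rangle$, where $f'=W(\zeta g)$ has bounded entries.

Let $\hat s=\mathbb E[\sigma\mid\sigma_L=y_L]$, $z=\beta W\hat s+h$ and $s=\tanh z$. Define

$$\Phi(f)=\beta p\langle f,m\rangle+\tfrac{\beta(1-p)}2\langle f,Wf\rangle+h\bar f-\overline{I(f)}.$$

**PROPOSITION 1.** *Suppose $(\beta,h)$ is bounded and $\beta\ge0$. Up to $o(1)$ errors,*

*(a) $z=h+\beta W(py+(1-p)s)$ in the norm $\|\cdot\|$;*

*(b) $\Phi(s)\ge\Phi(\psi(m))$ for every continuous $\psi:\mathbb R\to[-1,1]$;*

*(c) $\mathrm{Loss}-\log2=\overline{\log\cosh z}-\langle y,z\rangle=\Phi(s)+\beta(1-p)\big[\tfrac12\langle s,Ws\rangle-\langle s,m\rangle\big]-\beta p\rho$.*

PROOF. For $i\in U$, $\hat s_i$ is the conditional mean of $\tanh(\beta(W\sigma)_i+h)$, so $|\hat s_i-s_i|\le\beta\sqrt{\nu_i}$. Both numbers are bounded away from $\pm1$. Thus $\hat s$ is within $o(1)$ of

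$$1_Ly+1_Us=py+(1-p)s+\zeta(s-y),$$

and (3) gives (a).

The conditional law maximizes $\mathbb E\,\mathcal E(\sigma)+\text{entropy}/n$ among laws with $\sigma_L=y_L$. Its entropy is at most the sum of its marginal entropies, and

$$|\mathbb E\,\mathcal E(\sigma)-\mathcal E(\hat s)|=\frac\beta{2n}\Big|\sum_i\operatorname{Cov}_L(\sigma_i,(W\sigma)_i)\Big|\le\frac\beta2\sqrt{\bar\nu}.\tag{4}$$

Comparing with the product law that has means $f=\psi(m)$ on $U$, we obtain

$$\mathcal E(1_Ly+1_Us)-\langle1_U,I(s)\rangle\ge\mathcal E(1_Ly+1_Uf)-\langle1_U,I(f)\rangle-o(1).$$

By (3), the two sides equal $(1-p)\Phi(s)$ and $(1-p)\Phi(f)$, up to the common term $\mathcal E(py)$ and $o(1)$. This proves (b).

The first equality in (c) follows from (3) and the identity $-\log\frac{1+y_is_i}2=\log2+\log\cosh z_i-y_iz_i$. The second follows from (a) and $\log\cosh z_i=s_iz_i-I(s_i)$. □

## 5. ERROR ANALYSIS OF MPLE

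Consider a bounded MPLE. Pass to a subsequence along which $(\beta,h)$, the joint empirical law of $(m_i,s_i)$, and $Q=\langle s,Ws\rangle$ converge. In Sections 5.1–5.3 these symbols denote the limits, so $m$ and $s$ are bounded random variables. With $t=\tanh(\beta m+h)$, (A2), (A3) and (2) give

$$\mathbb Em=\mathbb Et=0,\qquad\mathbb E\,tm=\rho,\qquad\mathbb Em^2\le\lambda\rho,\tag{5}$$

$$(\mathbb Es)^2+(\mathbb E\,sm)^2/\rho\le Q\le(\mathbb Es)^2+\lambda\operatorname{Var}s.\tag{6}$$

The left inequality in (6) is Cauchy–Schwarz for the positive semidefinite matrix in (A2), applied to $s-\bar s$ and $y$.

### 5.1 What the score equations force

Put $k=\beta\lambda$. By (5) and Cauchy–Schwarz, $\mathbb Et^2\ge\rho/\lambda$. The function $u\,b(u)$ is convex and increasing, so

$$\beta\rho=\mathbb E[t\operatorname{artanh}t]=\mathbb E[t^2b(t^2)]\ge(\rho/\lambda)\,b(\rho/\lambda).$$

Therefore

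$$k\ge b(\rho/\lambda)>1.\tag{7}$$

Let $c\in(0,1)$ solve $c=\tanh(kc)$, and set

$$u=c^2,\qquad\gamma=k(1-u),\qquad M=\frac m{\lambda c},\qquad R=\frac\rho{\lambda u}.$$

Since $k=b(u)$, (5) and (7) give $\mathbb EM^2\le R\le1$. The series for $b$ gives $0<\gamma\le1-2u/3$.

The next lemma replaces the fitted prediction $t/c$ by a variable bounded by one, while keeping control of its mean.

**LEMMA 3.** *There is a random variable $T\in[-1,1]$ such that*

$$\mathbb E\,TM\ge R,\qquad\mathbb ET\le\max(0,\tau_0),\qquad\text{where }\tau_0=-\frac{\gamma h}{(1-\gamma)kc}.$$

PROOF. Since $\mathbb Et=0$, the number $h$ minimizes $h'\mapsto\mathbb E\log\cosh(kcM+h')$. The function $\log\cosh x$ is convex in $x$ and concave in $x^2$. So Jensen's inequality gives

$$\log\cosh h\le\mathbb E\log\cosh(kcM+h)\le\mathbb E\log\cosh(kcM)\le\log\cosh(kc).$$

Thus $|h|\le kc$. Put $v=M+h/(kc)$ and

$$\varphi(v)=\frac{\tanh(kcv)/c-\gamma v}{1-\gamma}.$$

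By (5), $\mathbb E\varphi(v)=\tau_0$ and $\mathbb E\varphi(v)M=(R-\gamma\mathbb EM^2)/(1-\gamma)\ge R$.

The function φ is odd, and it is concave on $[0,\infty)$ with $\varphi(1)=1$ and $\varphi'(1)=0$. Also $\varphi(2)\ge-1$, because $2/(1+u)+1\ge3-2u\ge3\gamma$. Hence $\varphi\le1$ on $[-2,\infty)$ and $\varphi\ge-1$ on $(-\infty,2]$. It follows that $\varphi(v)(v-v_0)\le|v-v_0|$ whenever $|v_0|\le2$.

For $w\in[0,1]$, let $T=\operatorname{sign}(M-w)$, with any value in $[-1,1]$ allowed on $\{M=w\}$. Taking $v_0=w+h/(kc)$ gives

$$R\le\mathbb E|M-w|+w\tau_0=\mathbb E\,TM+w(\tau_0-\mathbb ET).$$

If $w=0$ allows $\mathbb ET\le\max(0,\tau_0)$, we are done. Otherwise choose a quantile $w\ge0$ so that $\mathbb ET=\max(0,\tau_0)$. Cantelli's inequality gives $\frac12\le\Pr(M\ge w)\le1/(1+w^2)$, so $w\le1$. The last display then gives $\mathbb E\,TM\ge R$. □

### 5.2 Entropy inequalities

Let $F(k)=\max_{|s|\le1}[ks^2/2-I(s)]$. The maximum is attained at $\pm c$. For $|S|\le1/c$ define

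$$V(S)=\frac2{kpu}\Big[F(k)-\frac{kuS^2}2+I(cS)\Big]\ge0,$$

and put

$$\Gamma=\max_S\,[S^2-1-V(S)],\qquad\eta=pV(0)=\frac{2F(k)}{ku},\qquad q=\frac{p\gamma}{1-\gamma}.$$

Since $V(\pm1)=0$, the maximum defining Γ is attained at some $|S|\ge1$.

**LEMMA 4.** *We have $\Gamma>0$, $\eta>0$, and*

*(a) $q\le(1+2p)\Gamma+\frac12$;*

*(b) $1-S^2-(1+p)V(S)<(1+2p)\Gamma+2\eta$ for all $S$.*

PROOF. Write $u(\cdot)$ for the inverse of $b$. Since $F'(k)=u(k)/2$,

$$u\,(1+\Gamma)=\frac{2[F(k(1+p))-F(k)]}{kp}=\frac1p\int_0^pu(k(1+x))\,dx.$$

The logarithmic derivative of $b(u)^3(1-u)$ is

$$\frac{3-(3-u)b(u)}{2u(1-u)b(u)}.$$

This is nonpositive, because $b(u)\ge\sum_j(u/3)^j=3/(3-u)$. Hence $1-u(k(1+x))\le(1-u)(1+x)^{-3}$. Integration gives

$$\Gamma\ge\frac{1-u}u\cdot\frac{p(3+2p)}{2(1+p)^2}.$$

For $p\le1$ we have $(1+2p)(3+2p)\ge3(1+p)(1+\frac32p)$, so

$$(1+2p)\Gamma\ge\frac{3(1-u)}{2u}\cdot\frac{p(1+\frac32p)}{1+p}>0.\tag{8}$$

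Since $\gamma\le1-2u/3$, we have $q\le\frac{3p(1-u)}{2u}+\frac p2$, and (a) follows.

Next, $\eta=N/A$, where

$$A=\sum_{j\ge1}\frac{u^j}{2j-1},\qquad N=\sum_{j\ge2}\frac{(j-1)u^j}{j(2j-1)}.$$

In $(6-2u)N-uA$, the coefficient of $u^j$ vanishes for $j\le2$. For $j\ge3$ it equals

$$\frac{6(j-1)}{j(2j-1)}-\frac{3j-5}{(j-1)(2j-3)}\ge\frac{12}{5j}-\frac3{2(j-1)}>0.$$

Thus $4\eta\ge\omega$, where $\omega=2u/(3-u)\in(0,1)$.

Part (b) is immediate for $|S|\ge1$. For $|S|<1$, consider $D(x)=F(k)-kx/2+I(\sqrt x)$. It satisfies $D(u)=D'(u)=0$, and $D''=b'/2$ is increasing. By Taylor's formula with integral remainder, $D(x)/(u-x)^2$ is increasing on $[0,u)$. Therefore $pV(S)\ge\eta(1-S^2)^2$, and

$$1-S^2-(1+p)V(S)\le\frac p{4\eta(1+p)}\le\frac p{\omega(1+p)}.$$

Note that $3(1-u)/(2u)=(1-\omega)/\omega$. By (8), the right side of (b) minus its left side, multiplied by $2\omega(1+p)$, is at least

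$$(1-\omega)p(2+3p)+\omega^2(1+p)-2p\ \ge\ (\omega-p)^2+p^2(1-\omega)(2-\omega)>0.\qquad\square$$

### 5.3 Loss lower bound

**PROPOSITION 2.** *Let $\lambda=(1-p)/(1+p)$, and assume (5) and (6). Suppose that*

$$\Phi:=\beta p\,\mathbb E\,sm+\tfrac{\beta(1-p)}2Q+h\,\mathbb Es-\mathbb EI(s)\ \ge\ \max_{|s'|\le1}\Big[\tfrac{\beta(1-p)}2s'^2+hs'-I(s')\Big].$$

*Then $\mathcal L:=\Phi+\beta(1-p)\,[Q/2-\mathbb E\,sm]-\beta p\rho>0$.*

PROOF. Suppose $\mathcal L\le0$. We derive two lower bounds and one upper bound on the correlation between $s$ and $m$, and show that they are incompatible.

*Normalization.* Put

$$S=s/c,\quad x=\mathbb ES,\quad a=\sqrt{\operatorname{Var}S},\quad B=\mathbb E\,SM,\quad\delta=\frac{2h}{kpc},$$

and write $V=V(S)$. Replacing $(m,s,h)$ by its negative if necessary, assume $x\ge0$. By (6), $Q=u[x^2+\lambda(a^2-e)]$ for some $e\ge0$, and

$$a^2-e\ge B^2/R\ge2B-R.$$

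Since $\beta(1-p)=k(1+p)$, substitution gives $\Phi=F(k)+\frac{kpu}2\Psi$, where

$$\Psi=2B+x^2-a^2+\delta x-\mathbb EV-\frac{1-p}p\,e.\tag{9}$$

It also gives

$$\frac{2\mathcal L}{ku}=\eta+p\Psi+(1+p)x^2+(1-p)(a^2-e-2B)-2pR.\tag{10}$$

*Lower bounds on $B$.* The hypothesis says that $\Psi\ge S'^2+\delta S'-V(S')$ for every constant $S'$. Take the maximizer defining Γ, with the sign of δ. Then $\Psi\ge1+\Gamma+|\delta|$. With $H=|\delta|-\delta x$, (9) yields

$$2B\ge1-x^2+a^2+\Gamma+\mathbb EV+H.\tag{11}$$

The right side of (10) is at least $\eta+p\Psi+(1+p)(x^2-R)$. Hence $x<1$, and so $H\ge0$. Eliminating $e$ between (9) and (10) gives

$$\frac{2\mathcal L}{ku}=\eta+2p(\Psi-R)-p\delta x+p\,\mathbb EV+x^2+a^2-2B.$$

With $\Lambda=\eta+2p\Gamma$, we conclude that

$$2B\ge x^2+a^2+\Lambda+p\,\mathbb EV.\tag{12}$$

Since $\mathbb EM=0$ and $\mathbb EM^2\le1$, we have $B\le a$. So (11) and (12) imply

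$$x^2\ge(1-a)^2+\Gamma,\qquad1-x^2\ge\Lambda.\tag{13}$$

In particular $(1+2p)\Gamma\le1$, and Lemma 4(a) gives $q\le2$. By the definition of Γ, we have $\Gamma+\mathbb EV\ge x^2+a^2-1$. Then (11) gives $B\ge a^2$, so $a\le1$. Together with (13), this shows that

$$\mu:=x+a-1\quad\text{satisfies}\quad0<\mu\le x<1.$$

*Upper bound on $B$.* Take $T$ from Lemma 3 and put $\tau=\mathbb ET$. Here $\tau_0=-q\delta/2$, so

$$\tau\le\max(0,-\delta).\tag{14}$$

Also $\tau<1$, because $\mathbb E\,TM>0$ and $\mathbb EM=0$. Define

$$\chi=\frac{1+T}2,\qquad\Delta_+=\mathbb E\,\chi(S^2-1),\qquad\Delta_-=\mathbb E\,(1-\chi)(S^2-1),$$

so that $x^2+a^2=1+\Delta_++\Delta_-$. From $\mathbb E\,TM\ge\mathbb EM^2$ we get $\mathbb E(2M-T)^2\le1$. Using Cauchy–Schwarz and then $2S\le S^2+1$,

$$2B=\mathbb E(S-x)(2M-T)+2\,\mathbb E\chi(S-x)\le a+\Delta_++(1+\tau)(1-x).\tag{15}$$

*Contradiction.* Combining (15) with (11) and with (12) gives

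$$\Gamma+\mathbb EV+H\le\mu(x-a)+\Delta_++\tau(1-x),$$

$$\Lambda+p\,\mathbb EV\le a-x-\Delta_-+\tau(1-x).$$

Add μ times the second inequality to the first, and use $\Delta_+\le\mathbb E\chi(\Gamma+V)$. The result is

$$H+\mu\Lambda\le\mathbb E(1-\chi)\big[\mu(1-S^2)-\Gamma-(1+\mu p)V\big]+(1+\mu)\tau(1-x).$$

Since $\mu\le1$, the bracket is at most $\mu[1-S^2-(1+p)V-\Gamma]$. By Lemma 4(b), this is strictly less than $2\mu\Lambda$. As $\mathbb E(1-\chi)=(1-\tau)/2>0$, we obtain

$$H<\tau\,\big[(1+\mu)(1-x)-\mu\Lambda\big].$$

The last bracket is at most $1-x^2\le1$. It is nonnegative, because $1+\mu\ge2\mu$ and $2(1-x)\ge\Lambda$ by (13). Since $H\ge0$, it follows that $\tau>H\ge0$. Then (14) forces $\delta<0$, and hence $H=|\delta|(1+x)\ge\tau$. This is a contradiction. □

### 5.4 Proof of Theorem 1

*Part (a).* It suffices to show that every subsequence has a further subsequence along which the loss tends to a limit in $(\log2,\infty]$.

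Suppose first that β is bounded, and pass to the limits used above. Conditions (5) and (6) remain true when λ is increased to $(1-p)/(1+p)$. Proposition 1(b), with constant ψ, supplies the hypothesis of Proposition 2. By Proposition 1(c), the loss tends to $\log2+\mathcal L>\log2$.

Suppose next that $\beta\to\infty$. The ratio $h/\beta$ is bounded. In the variational principle, compare the conditional law with the point mass that equals $y$ on $L$ and is constant on $U$, with the sign of $h$. The entropy per instance is at most $\log2$, so (3) and (4) give

$$\mathcal E(\hat s)/\beta\ge\tfrac12[p^2\rho+(1-p)^2]-o(1).$$

By (A2), $\mathcal E/\beta$ is convex on the cube up to $o(1)$. Therefore

$$\langle\hat s-y,z/\beta\rangle\ge\frac{\mathcal E(\hat s)-\mathcal E(y)}\beta-o(1)\ge\frac{1-p}2\,[1-p-(1+p)\rho]-o(1).$$

The constant on the right is positive, since $\rho\le\lambda<(1-p)/(1+p)$.

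The vector $\hat s-y$ vanishes on $L$, and its $i$th entry is $-y_i$ times a number in $[0,2]$. The entries of $z/\beta$ are bounded. So for some $\alpha>0$, at least $\alpha n$ unlabeled instances have $y_iz_i\le-\alpha\beta$. For each of them, Chebyshev's inequality gives

$$P(\sigma_i=y_i\mid\sigma_L=y_L)\le4\nu_i/\alpha^2+e^{-\alpha\beta}.$$

The average of these bounds tends to zero, so the loss tends to infinity.

*Part (b).* Let $g\in\{\pm1\}^n$ indicate two equal groups, and set $W_{ij}=(1+\lambda g_ig_j)/n$ for $i\ne j$. Choose labels whose group means tend to $\pm r$, where $0<r<1$. Then $m=\lambda rg+o(1)$ and $\rho=\lambda r^2$. The MPLE tends to $\beta=\operatorname{artanh}(r)/(\lambda r)$ and $h=0$.

Up to $o(1)$, we have $s=x+ag$ for some numbers with $|x|+|a|\le1$, and

$$\Phi(s)/\beta=p\lambda ra+\tfrac{1-p}2(x^2+\lambda a^2)+O(1/\beta).$$

The quadratic on the right is strictly convex, so its maximum over the square is attained only at vertices. At $r=1$ its value is $(1+p)\lambda/2$ at $(x,a)=(0,1)$, it is smaller at $(0,-1)$, and it is $(1-p)/2$ at $(\pm1,0)$. For $p>p^*$, the unique maximizer is $(0,1)$.

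Proposition 1(b) gives $\Phi(s)\ge\Phi(g)-o(1)$. So as $r\uparrow1$, all limit points of $(x,a)$ approach $(0,1)$, and $z/\beta$ approaches $\lambda g$. For $r$ near $1$, the limiting loss is therefore at most $2\beta(1-r)+e^{-\beta\lambda}$. This tends to zero as $r\uparrow1$. □

### 5.5 Proof of Theorem 2

*Part (a).* The bound for MPLE is (7), applied along bounded subsequences.

For MLE we use the two-class case of Basak and Mukherjee [3, Theorem 2.1]. It applies to nonnegative symmetric matrices with $\operatorname{tr}W^2=o(n)$ whose row sums tend to $1$ in empirical distribution and in mean. For $\beta\ge0$, it states that the normalizing constant of (1) satisfies

$$\tfrac1n\log Z\to\log2+\max_{|s|\le1}[\beta s^2/2+hs-I(s)].$$

Up to a constant, the normalized log likelihood therefore converges to $\beta\rho/2-\max_s[\beta s^2/2+hs-I(s)]$. The unique maximizer of this function is $(b(\rho),0)$. Log likelihoods are concave, so their maximizers converge to it.

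*Part (b).* We omit $o(1)$ terms. Proposition 1(a), (A2) and $z\tanh z\le z^2$ give

$$\|z\|^2\le\beta\langle z,py+(1-p)s\rangle\le\beta p\langle y,z\rangle+\beta(1-p)\|z\|^2.$$

Since $\log\cosh z\le z^2/2$, Proposition 1(c) yields

$$\mathrm{Loss}-\log2\le-\frac{2-\beta(2-p)}{2\beta p}\,\|z\|^2.$$

Proposition 1(a) also gives $(1+\beta)\|z\|\ge\beta p\|m\|\ge\beta p\rho$, so the bound is strictly negative. For MLE with $p\ge2\rho$, we have $b(\rho)<1/(1-\rho)\le2/(2-p)$.

*Part (c).* By Proposition 1, the loss of bounded parameters equals their negative log pseudolikelihood per instance, up to $O(1-p)+o(1)$. That function is uniformly strongly convex on bounded sets, because $\bar m\to0$ and $\|m\|\ge\rho-o(1)$. Its gradient tends to zero at the MPLE. By (a), the MLE stays a positive distance from the MPLE, so its value is larger by a constant that does not depend on $p$. □

## 6. RELATED WORK

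The phenomenon studied here was identified by Xiang and Neville [15], whose evidence for the failure of MPLE is experimental. Pfeiffer, Neville and Bennett [14] later studied the bias of collective inference and corrected it by constraining the predicted class proportions.

Theory for single-network pseudolikelihood mostly assumes that the labels are drawn from the model [7, 10]. On nearly regular high-linkage networks, such samples have nearly constant neighborhood averages [10, Theorem 1.12], so they cannot satisfy (A3). Other work shows that matching conditional distributions *can* leave large global errors [6, 11]. Theorem 1 shows that the fitted model *must* predict badly, for every labeling in a broad class.

The tendency of minimum cut classifiers [5] to return unbalanced solutions is well known [12]. For two pure groups, $p^*$ is the ratio of between-group to within-group link weights, and it arises from an elementary comparison of two cuts. Our contribution is that this example is extremal among all networks satisfying (A1)–(A2) and all labelings satisfying (A3), at the finite coupling that MPLE selects. Semi-supervised inference in block models has also been studied with the true posterior [16] and with a penalty on class imbalance [2]. Both contain a balancing term that (1) lacks.

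Several of our tools have earlier sources. The net argument in Lemma 2 follows the mean field method of [3]. Lemma 1 adapts Chatterjee's combination of the FKG inequality with an orthogonal expansion in the disorder [8]. Inequality (7) is a logistic, spectral analogue of the fact that regressing an outcome on its group mean gives slope one [1, 13]. The monotonicity used in Lemma 4 is a form of Lazarević's hyperbolic inequality.

## 7. CONCLUSIONS AND FUTURE WORK

On high-linkage latent group networks, over-propagation follows from the pseudolikelihood score equations themselves. Below the labeled proportion $(1-\lambda)/(1+\lambda)$, MPLE is worse than independent learning for every balanced, autocorrelated labeling. Above it, MPLE can be almost perfect.

The result concerns log loss, exact inference, two balanced classes and no attributes. It makes no claim about misclassification rate, under which a confident constant prediction ties with a coin. It also does not cover Gibbs samplers that are stopped before they mix. Natural next steps are to determine how informative attributes lower the threshold, and to find its analogues for unbalanced classes and for networks of small degree.
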